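# ON THE SHORTEST-INTERVAL ESTIMATE OF THE MODE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter [9] estimated the mode $\theta$ of a density by points of the shortest interval spanned by $2r_n+1$ consecutive order statistics. We assume that the density is continuous near $\theta$ and has a well separated maximum there. One inequality for binomial counts then gives his strong consistency theorem (for $r_n/n\to0$, $r_n/\log n\to\infty$) and, under his condition on the sharpness of the peak, his speed of convergence. Under his local expansions of the density and his choices of $r_n$, we also obtain his three asymptotic distributions by a single argument. Four details in the printed statements of these limit theorems need correction.

**2. Introduction.** Let $f$ be a density on the real line, with distribution function $F$. Two assumptions are in force throughout:

(i) $f$ is continuous in a neighbourhood of $\theta$;

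(ii) $\sup\{f(x):|x-\theta|\ge d\}<f(\theta)$ for every $d>0$.

Both follow from the hypotheses used in [9]; see the end of Section 3.

Let $X_1,\dots,X_n$ be an independent sample from $f$, with order statistics $Y_1<\dots<Y_n$. For a positive integer $r=r_n<n/2$, let $K_n$ be the index which minimizes

$$V_j=Y_{j+r}-Y_{j-r},\qquad r+1\le j\le n-r. \tag{2.1}$$

The shortest interval, also proposed by Dalenius [3], is $I_n=[Y_{K_n-r},Y_{K_n+r}]$. Venter's estimates are two of its points,

$$\theta_{1n}=\tfrac12(Y_{K_n-r}+Y_{K_n+r}),\qquad \theta_{2n}=Y_{K_n}. \tag{2.2}$$

To prove consistency, Venter represents the $V_j$ by sums of exponential variables, establishes two uniform strong laws for these sums, locates $K_n$, and passes back from indices to observations. For the speed of convergence he repeats each step in sharper form. Sager [7] later weakened the conditions for consistency and in some cases improved the rates. We claim no priority for improvements of that kind, and have not compared our proof with his line by line. Dasgupta and Kpotufe [4] treat a related nearest-neighbour estimate through deviation bounds holding uniformly over all balls.

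Our proofs of Theorems 1 and 2 need no quantile transformation, no uniform law and no information about the index $K_n$. One fixed interval at $\theta$ bounds the length of $I_n$. An interval that short, starting at an observation and avoiding the vicinity of $\theta$, is unlikely to hold enough points. The idea of comparing counts near and far from the mode goes back to Chernoff [2], and is used for histograms by Arias-Castro, Qiao and Zheng [1]. Conditioning on an observation is a familiar device in nearest-neighbour theory.

Section 3 proves the inequality and Theorem 1, and Section 4 deduces Theorem 2. Section 5 treats Theorem 3. It keeps Venter's scaling and noise process and follows the scheme of Kim and Pollard [6]. It includes the tightness argument, for which [9] refers to an analogy with [2].

**3. Consistency.** Put $s=2r$. Suppose that $\ell>0$, $d>0$ and $0<\epsilon<1$ satisfy

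$$n\int_\theta^{\theta+\ell}f\ \ge\ (1+\epsilon)s,\qquad\qquad n\ell f(x)\le(1-\epsilon)s\quad\text{for } |x-\theta|\ge d. \tag{3.1}$$

We show that then

$$P\{I_n\not\subset[\theta-d-\ell,\ \theta+d+\ell]\}\le(n+1)e^{-\epsilon^2r/2}. \tag{3.2}$$

Write $H=(\theta-d,\theta+d)$. Let $N_0$ be the number of observations in $[\theta,\theta+\ell]$. For $1\le i\le n$, let $N_i$ be the number in $(X_i,X_i+\ell]\setminus H$.

Suppose that $N_0>s$ and that $N_i<s$ for all $i\geq 1$. The first condition shows that $I_n$ has length at most $\ell$. Then $I_n$ must meet $H$, since otherwise its left endpoint $X_i$ would have $N_i\ge s$. Hence $I_n\subset[\theta-d-\ell,\theta+d+\ell]$.

By (3.1), $N_0$ is binomial with mean at least $(1+\epsilon)s$, and, given $X_i$, $N_i$ is binomial with mean at most $(1-\epsilon)s$. A binomial variable $N$ with mean $\mu$ satisfies $Et^N\le e^{\mu(t-1)}$ for $t>0$. Markov's inequality therefore gives

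$$P\{N_0\le s\}\le(1+\epsilon)^sE(1+\epsilon)^{-N_0}\le\{(1+\epsilon)e^{-\epsilon}\}^s,$$

$$P\{N_i\ge s\}\le(1-\epsilon)^sE(1-\epsilon)^{-N_i}\le\{(1-\epsilon)e^{\epsilon}\}^s.$$

Since $\log(1+x)\le x-x^2/4$ for $|x|<1$, each of these $n+1$ probabilities is at most $e^{-\epsilon^2s/4}$. Adding them proves (3.2).

THEOREM 1. *Suppose that* (i) *and* (ii) *hold, that $r_n/n\to0$, and that*

$$\sum_n n\lambda^{r_n}<\infty\quad\text{for all }\ 0<\lambda<1. \tag{3.3}$$

*Then $\theta_{1n},\theta_{2n}\to\theta$ with probability one* (wp 1).

PROOF. Fix $d>0$. By (ii) there is an $\epsilon\in(0,1)$ such that $(1+2\epsilon)f(x)\le(1-\epsilon)f(\theta)$ for $|x-\theta|\ge d$. Take $\ell=(1+2\epsilon)s/\{nf(\theta)\}$, which tends to $0$. The second part of (3.1) holds by the choice of $\epsilon$, and the first holds for large $n$ by (i). The bounds (3.2) are summable by (3.3). By the Borel–Cantelli lemma, wp 1 we have $I_n\subset[\theta-2d,\theta+2d]$ for all large $n$. As $d$ is arbitrary, the theorem follows. ∎

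Condition (3.3) is equivalent to $r_n/\log n\to\infty$. To compare (i) and (ii) with the conditions of [9], put

$$\alpha_1(\delta)=\inf_{|x-\theta|\le\delta}f(x),\qquad \alpha_2(\delta)=\sup_{|x-\theta|\ge2\delta}f(x),\qquad \alpha(\delta)=\alpha_1(\delta)/\alpha_2(\delta). \tag{3.4}$$

Venter assumes that $f$ is continuous on an open interval containing $\theta$ and zero outside it, and that $\alpha(\delta)>1$ for all small $\delta$. This gives (i), and it gives (ii) because $\alpha_2(\delta)<\alpha_1(\delta)\le f(\theta)$.

**4. Speed of convergence.** It is enough to let $d$ and $\epsilon$ decrease with $n$ in (3.2).

THEOREM 2. *Suppose that* (i) *and* (ii) *hold and that, for some positive constants $\rho$ and $k$,*

$$\alpha(\delta)\ge1+\rho\delta^k\quad\text{for all small }\delta. \tag{4.1}$$

*If $r_n/n\to0$ and $r_n/\log n\to\infty$, then wp* 1

$$\theta_{1n},\theta_{2n}=\theta+O(\Delta_n),\qquad \Delta_n=r_n/n+(r_n^{-1}\log n)^{1/(2k)}. \tag{4.2}$$

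*In particular, for any $A>0$, we have $\theta_{1n},\theta_{2n}=\theta+o(\delta_n)$ wp* 1 *when*

$$\begin{aligned} r_n&\sim An^{2k/(1+2k)}, &\delta_n&=n^{-1/(1+2k)}(\log n)^{1/k}, &&k\ge\tfrac12,\\ r_n&\sim An^{k}, &\delta_n&=n^{-1/2}(\log n)^{1/k}, &&k<\tfrac12. \end{aligned} \tag{4.3}$$

PROOF. Let $M=\max\{3/f(\theta),(8/\rho)^{1/k}\}$ and take

$$\delta=M\Delta_n,\qquad d=2\delta,\qquad \epsilon=\rho\delta^k/3,\qquad \ell=(1+\epsilon)s/\{n\alpha_1(\delta)\}.$$

Then $\delta\to0$ and $\ell\sim2r/\{nf(\theta)\}$, so for large $n$ we have $\ell\le\delta$ and $\epsilon\le\frac13$. The first part of (3.1) follows from $\ell\le\delta$. The second holds because

$$n\ell\alpha_2(\delta)\le(1+\epsilon)s/(1+3\epsilon)\le(1-\epsilon)s.$$

Moreover $\epsilon^2r/2\ge3\log n$, so the bounds (3.2) are summable. Hence wp 1 we have $I_n\subset[\theta-3\delta,\theta+3\delta]$ for all large $n$, which proves (4.2). In both cases of (4.3), $\Delta_n=O\{\delta_n(\log n)^{-1/(2k)}\}=o(\delta_n)$. ∎

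*Remarks.* The last assertion is Venter's Theorem 2. The division at $k=\frac12$ plays no part in (4.2): for every $k>0$, the choice $r_n\sim An^{2k/(1+2k)}(\log n)^{1/(1+2k)}$ gives the rate $(n^{-1}\log n)^{1/(1+2k)}$. The proof also works if $2\delta$ in (3.4) is replaced by any fixed larger multiple of $\delta$.

*Special cases.* All the constants $\gamma_0,\gamma,\gamma_1,\gamma_2$ below are positive.

*Case* (i). Suppose that, as $x\to\theta$,

$$f(x)=\gamma_0-\tfrac12\gamma(x-\theta)^2+o(|x-\theta|^2). \tag{4.4}$$

Together with assumption (ii), this gives (4.1) with $k=2$. For $r_n\sim An^{4/5}$ the error is $O\{n^{-1/5}(\log n)^{1/4}\}$ wp 1.

*Case* (ii). Write $x^\pm=\max(\pm x,0)$ and suppose that, as $x\to\theta$,

$$f(x)=\gamma_0-\gamma_1(x-\theta)^+-\gamma_2(x-\theta)^-+o(|x-\theta|). \tag{4.5}$$

Then (4.1) holds with $k=1$, provided that the multiple of $\delta$ defining $\alpha_2$ is chosen larger than both $\gamma_1/\gamma_2$ and $\gamma_2/\gamma_1$. For $r_n\sim An^{2/3}$ the error is $O\{n^{-1/3}(\log n)^{1/2}\}$ wp 1.

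**5. Asymptotic distributions.** As in [9], we consider $\theta_{2n}$ with $r\sim An^\nu$, $A>0$. We treat three situations together:

(a) $f$ satisfies (4.4) and $\nu=\frac45$;

(b) $\frac45<\nu\le\frac78$ and, as $x\to\theta$,

$$f(x)=\gamma_0-\tfrac12\gamma(x-\theta)^2+\tfrac16\gamma_3(x-\theta)^3+o(|x-\theta|^3); \tag{5.1}$$

(c) $f$ satisfies (4.5) and $\nu=\frac23$.

Let $k=2$ in (a) and (b), and $k=1$ in (c). Put $h=r/n$ and

$$U=2^{1/3}n^{1/3}r^{-2/3}\gamma^{-2/3}\gamma_0^2\ \ \text{in (a), (b)},\qquad U=2\gamma_0^4nr^{-2}\ \ \text{in (c)}. \tag{5.2}$$

In all three situations

$$n^{-1/2}=o(U),\qquad U=O(h),\qquad h^2=O(U),\qquad h^{2k}=o(U). \tag{5.3}$$

The ratio $B_n=h/U$ tends to a limit $B$, equal to $2^{-1/3}A^{5/3}\gamma^{2/3}\gamma_0^{-2}$ in (a), to $\infty$ in (b), and to $\frac12A^3\gamma_0^{-4}$ in (c).

*Decomposition.* Let $q=F(\theta)$, and let $G$ be the inverse of $F$ near $q$. For small $t$ define

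$$\Psi(t)=\gamma_0\{G(q+t)-\theta\}-t,\qquad \psi(t)=\Psi'(t)=\gamma_0/f(G(q+t))-1.$$

Since $G(q+t)-\theta\sim t/\gamma_0$, we have $\psi(t)=O(|t|^k)$, and hence $G(q+t)-\theta=t/\gamma_0+O(|t|^{k+1})$. Substitution into the expansion of $f$ gives

$$\psi(t)=\begin{cases}\tfrac12\gamma\gamma_0^{-3}t^2+o(t^2)&\text{in (a)},\\ \tfrac12\gamma\gamma_0^{-3}t^2-\tfrac16\gamma_3\gamma_0^{-4}t^3+o(|t|^3)&\text{in (b)},\\ \gamma_0^{-2}(\gamma_1t^++\gamma_2t^-)+o(|t|)&\text{in (c)}.\end{cases} \tag{5.4}$$

Use the standard representation $F(Y_i)=S_i/S_{n+1}$, where $(S_i)_{i\in\mathbb Z}$ is a random walk with $S_0=0$ and standard exponential steps. Let $m=[nq]$ and $T_i=F(Y_i)-q$. By Kolmogorov's inequality,

$$\max_{1\le i\le n}|T_i-(i-m)/n|=O_P(n^{-1/2}). \tag{5.5}$$

Whenever $T_{j\pm r}$ are small, we have the exact identity

$$\gamma_0V_j=(S_{j+r}-S_{j-r})/S_{n+1}+\Psi(T_{j+r})-\Psi(T_{j-r}). \tag{5.6}$$

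Write $j=m+nUz$, so that $z$ runs over a grid of mesh $1/(nU)$, and set

$$Q_n(z)=(n/2U)^{1/2}\gamma_0(V_j-V_m).$$

Then $Q_n(0)=0$, and $z_n=(K_n-m)/(nU)$ minimizes $Q_n$.

Fix a small $\eta>0$. For $U|z|\le\eta$, replace $T_{j\pm r}$ by $Uz\pm h$ in (5.6). By (5.5) and the mean value theorem, the error is $O_P(n^{-1/2})(U|z|+h)^k$, uniformly in $z$. After multiplication by $(n/2U)^{1/2}$ it is $o_P(1)(1+|z|^k)$, by (5.3). Thus, uniformly over grid points with $U|z|\le\eta$,

$$Q_n(z)=(n/S_{n+1})Z_n(z)+R_n(z)+o_P(1)(1+|z|^k), \tag{5.7}$$

where

$$Z_n=2^{-1/2}(W_n^+-W_n^-),\qquad W_n^\pm(z)=(nU)^{-1/2}(S_{j\pm r}-S_{m\pm r}-nUz),$$

$$R_n(z)=(n/2U)^{1/2}\Big\{\int_{Uz-h}^{Uz+h}\psi-\int_{-h}^{h}\psi\Big\}. \tag{5.8}$$

*The drift.* We show that $R_n$ converges, uniformly on bounded sets, to a continuous function $R$. We also show that, if $\eta$ is small enough, there are $c>0$ and $L_0\ge1$ such that for all large $n$

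$$R_n(z)\ge c|z|^k\qquad\text{for }L_0\le|z|\le\eta/U. \tag{5.9}$$

In (a) put $\varphi(y)=y^2/2$, and in (c) put $\varphi(y)=\gamma_1y^++\gamma_2y^-$. By (5.2) and (5.4), the substitution $t=Uy$ turns (5.8) into

$$R_n(z)=B_n^{-1}\Big(\int_{z-B_n}^{z+B_n}-\int_{-B_n}^{B_n}\Big)\varphi(y)\{1+e(Uy)\}\,dy,$$

where $e(t)\to0$ as $t\to0$. Hence

$$R(z)=B^{-1}\Big(\int_{z-B}^{z+B}-\int_{-B}^{B}\Big)\varphi(y)\,dy. \tag{5.10}$$

Choose $\eta$ so that $|e|\le\frac12$ on $[-2\eta,2\eta]$. For $2B_n\le|z|\le\eta/U$, the first integral in $R_n$ contributes at least a positive constant times $|z|^k$, while the second is bounded. This gives (5.9).

In (b) we have $(n/2U)^{1/2}=\gamma_0^3/(\gamma U^2h)$, so the quadratic term of $\psi$ contributes exactly $z^2$ to (5.8). With $\chi(t)=\psi(t)-\frac12\gamma\gamma_0^{-3}t^2$,

$$R_n(z)-z^2=\frac{\gamma_0^3}{\gamma U^2h}\int_0^{Uz}\{\chi(t+h)-\chi(t-h)\}\,dt.$$

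For bounded $z$ the integrand is $-\frac13\gamma_3\gamma_0^{-4}h^3+o(h^3)$, since $U=o(h)$. Therefore $R(z)=z^2+Cz$, where

$$C=-\frac{\gamma_3}{3\gamma\gamma_0}\lim\frac{h^2}{U}=\begin{cases}0,&\nu<\frac78,\\ -3^{-1}2^{-1/3}A^{8/3}\gamma^{-1/3}\gamma_0^{-3}\gamma_3,&\nu=\frac78.\end{cases} \tag{5.11}$$

Now let $x=U|z|\le\eta$. The two intervals in (5.8) differ by a set of measure $2\min(x,2h)$, on which $\chi=O\{(x+h)^3\}$. Since $\min(x,2h)(x+h)\le3xh$,

$$|R_n(z)-z^2|=O\{|z|(x+h)^2/U\}=O(\eta z^2+|z|),$$

with constants independent of small $\eta$. This gives (5.9) with $c=\frac12$.

*Tightness.* The Hájek–Rényi inequality [5] gives

$$P\Big\{\sup_{i\ge i_0}|S_i-i|/i\ge x\Big\}\le2/(x^2i_0),\qquad x,\ i_0>0.$$

Applying it to $W_n^+$ and $W_n^-$ on each side of the origin, we obtain, with $z$ on the grid,

$$P\Big\{\sup_{|z|\ge L}|Z_n(z)|/|z|>c/2\Big\}\le64/(c^2L).$$

Let $L\ge L_0$. By (5.7), (5.9) and $n/S_{n+1}\to1$, outside an event of probability $64/(c^2L)+o(1)$ we have $Q_n(z)>0$ at all grid points with $L\le|z|\le\eta/U$. But $Q_n(z_n)\le0$, and $Uz_n\to0$ in probability by Theorem 1 and (5.5). Hence $z_n=O_P(1)$.

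*Passage to the limit.* Interpolate the processes linearly between grid points, and extend $Q_n$ by constants beyond the ends of its grid. Let $W$ be a two-sided standard Brownian motion. In (a) and (c), Donsker's theorem for the walk centred at $m$ shows that $Z_n$ converges in law, uniformly on bounded intervals, to

$$Z(z)=2^{-1/2}\{W(z+B)-W(B)-W(z-B)+W(-B)\}.$$

In (b), the restrictions of $W_n^+$ and $W_n^-$ to a bounded interval involve disjoint steps of the walk once $n$ is large. The limit $Z$ is then itself a two-sided standard Brownian motion. In each situation $Z$ is a continuous centred Gaussian process with $Z(0)=0$ and $\operatorname{Var}\{Z(z)-Z(z^*)\}=\min(|z-z^*|,2B)$. Thus

$$\operatorname{Cov}\{Z(z),Z(z^*)\}=\tfrac12\{\min(|z|,2B)+\min(|z^*|,2B)-\min(|z-z^*|,2B)\}. \tag{5.12}$$

By (5.7), $Q_n$ converges in law to $Z+R$, uniformly on bounded intervals.

We use two standard facts. First, a Gaussian process on $\mathbb R$ with continuous paths, whose increments between distinct points have nonzero variance, wp 1 attains its infimum at no more than one point ([6], Lemma 2.6). Second, suppose that processes converge in law, uniformly on compact sets, to a continuous process which wp 1 has a unique minimizer. Then any tight sequence of their minimizers converges in law to that minimizer ([8], Theorem 3.2.2).

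Since $Z(z)=o(|z|)$ wp 1 as $|z|\to\infty$, and $R(z)\ge c|z|$ for large $|z|$, the process $Z+R$ attains its infimum. It does so at a unique point $\mathbf z$, and $z_n\to\mathbf z$ in law. Finally,

$$\gamma_0(\theta_{2n}-\theta)=T_{K_n}+\Psi(T_{K_n}),\qquad T_{K_n}=Uz_n+O_P(n^{-1/2}),$$

and $\Psi(t)=o(t)$. Hence $\gamma_0U^{-1}(\theta_{2n}-\theta)=z_n+o_P(1)\to\mathbf z$ in law. Evaluating (5.10) and inserting (5.2), we have proved the following three results, each under assumptions (i) and (ii).

THEOREM 3a. *If $f$ satisfies* (4.4) *and $r_n\sim An^{4/5}$, then*

$$2^{-1/3}A^{2/3}\gamma^{2/3}\gamma_0^{-1}n^{1/5}(\theta_{2n}-\theta)$$

*converges in law to the minimizer of $Z(z)+z^2$. Here $Z$ is the continuous centred Gaussian process with covariance* (5.12) *and $B=2^{-1/3}A^{5/3}\gamma^{2/3}\gamma_0^{-2}$.*

THEOREM 3b. *If $f$ satisfies* (5.1) *and $r_n\sim An^\nu$ with $\frac45<\nu\le\frac78$, then*

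$$2^{-1/3}A^{2/3}\gamma^{2/3}\gamma_0^{-1}n^{(2\nu-1)/3}(\theta_{2n}-\theta)$$

*converges in law to the minimizer of $W(z)+z^2+Cz$. Here $W$ is a two-sided standard Brownian motion and $C$ is given by* (5.11).

THEOREM 3c. *If $f$ satisfies* (4.5) *and $r_n\sim An^{2/3}$, then $\frac12A^2\gamma_0^{-3}n^{1/3}(\theta_{2n}-\theta)$ converges in law to the minimizer of $Z(z)+R(z)$. Here $Z$ is the continuous centred Gaussian process with covariance* (5.12) *and $B=\frac12A^3\gamma_0^{-4}$, and*

$$R(z)=\begin{cases}-2\gamma_2z-\frac12B(\gamma_1+\gamma_2),&z<-B,\\ (\gamma_1+\gamma_2)z^2/(2B)+(\gamma_1-\gamma_2)z,&|z|\le B,\\ 2\gamma_1z-\frac12B(\gamma_1+\gamma_2),&z>B.\end{cases}$$

*Remarks.* These statements differ from those printed in [9] in four places.

1. The printed Theorem 3b includes $\nu=\frac45$. For that value $B$ is finite, and the limit is the one given by Theorem 3a.
2. The printed constant $C$ contains $\gamma_0^{-4}$ in place of $\gamma_0^{-3}$. Only the latter makes $C$ invariant under a change of scale of the data, as the normalized estimate is.
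3. The printed norming factor in Theorem 3c also contains $\gamma_0^{-4}$ in place of $\gamma_0^{-3}$. The correct factor is $\gamma_0/U$, as Venter's own reduction prescribes.
4. The printed middle branch of $R$ has $-(\gamma_1-\gamma_2)z$, which would make $R$ discontinuous at $\pm B$ when $\gamma_1\ne\gamma_2$.
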